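# The decay rate lost by event-triggered boundary control of the linearized FitzHugh–Nagumo equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping stabilizes the linearized FitzHugh–Nagumo system at its critical decay rate $\delta$. We ask how much of this rate is lost when the control is piecewise constant and the holding error may reach a fraction $\beta$ of the $L^2$ norm of the state. For positive coefficients and any positive gain that makes every target mode decay faster than $\delta$, the worst loss over all sampling sequences respecting the threshold has exact order $\beta^{4/3}$ as $\beta\to0$. For the rule that updates only on reaching the threshold, and for small gain, we find the exact order in two cases. It is $\beta^4$ when every uncontrolled mode decays faster than $\delta$, and $\beta^{4/3}$ when the first mode decays at a rate sufficiently close to $\delta$, depending on the gain. Our threshold contains a fading term that provides a dwell time. We also show that an earlier rule, in which this term does not fade, can stop updating and fail to stabilize.

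## 1. Introduction

### 1.1. Motivation

An event-triggered controller holds its input until an error becomes too large. In the standard rule of Tabuada [Tab07], this means a fraction $\beta$ of the norm of the state. A larger $\beta$ should save updates and slow the decay.

For PDEs, this trade-off is known mainly through sufficient conditions. See [EKK21] for reaction–diffusion equations and [WS18, BE25, BBELL26] for abstract systems. For instance, with bounded control operators, [BBELL26, Theorem 1.5] bounds the loss of rate due to the relative threshold by a multiple of that threshold. Such conditions do not tell us whether any solution is actually slowed down.

The question is delicate for the linearized FitzHugh–Nagumo system. Its best decay rate $\delta$ comes from an accumulation point of the spectrum, and continuous backstepping feedback attains it [CDM24]. Hernández-Santamaría, Majumdar and de Teresa [HMT24] proposed an event-triggered version of this feedback. They state that every rate $\delta-\epsilon$ can be retained, under a small-gain condition of the form $\beta\le C\epsilon$, and they regard $\epsilon$ as the cost of using a piecewise constant control. On the other hand, fast periodic sampling can preserve stability even when the spectrum touches the stability boundary [Wak20].

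We therefore ask: **is the loss $\epsilon$ real, and what is its order in $\beta$?** We know of no earlier lower bound on it.

### 1.2. Setting of the problem

Consider
$$
\begin{cases}
\partial_t v=\partial_x^2v-av-\rho w,\qquad \partial_t w=\gamma v-\delta w&\text{in }(0,\infty)\times(0,1),\\
v(t,0)=0,\qquad v(t,1)=q(t)&\text{in }(0,\infty).
\end{cases}\tag{1.1}
$$
The state is $X=(v,w)\in\mathcal H=L^2(0,1)^2$, with $\|X\|^2=\|v\|^2+\|w\|^2$ and $X(0)=X_0$. The backstepping feedback with damping parameter $\lambda$ is
$$
y(t)=Kv(t)=\int_0^1k(1,\xi)v(t,\xi)\,d\xi,
$$
with $k$ given in (2.1). Throughout, we assume
$$
a,\delta,\rho,\gamma>0,\qquad c:=\lambda-a>0,\qquad \lambda+\pi^2>\delta. \tag{1.2}
$$
This includes the range $0<a<\delta<\lambda$ of [HMT24]. We call $c$ the *gain*.

A *sampling sequence* is a finite or infinite sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. If $t_j$ is its last term, we put $t_{j+1}=\infty$. On $[t_j,t_{j+1})$, the control, the holding error and the threshold are
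$$
q(t)=y(t_j),\qquad d(t)=q(t)-y(t),\qquad
\Theta(t)=\beta\max\big\{\|X(t)\|,\ e^{-2\delta(t-t_j)}\|X(t_j)\|\big\}. \tag{1.3}
$$
A sampled solution is *admissible* if $|d|\le\Theta$ at all times. The *triggering rule* samples exactly when $|d|$ reaches $\Theta$. Its solutions are admissible, but an admissible solution may also sample earlier.

**Definition 1.1.** The *loss* $L(\beta)$ is the infimum of the $\epsilon\ge0$ for which there is $M$ such that
$$
\|X(t)\|\le Me^{-(\delta-\epsilon)t}\|X_0\|,\qquad t\ge0,
$$
for every solution generated by the triggering rule. The loss $L_{\rm adm}(\beta)\ge L(\beta)$ is defined in the same way using all admissible solutions.

We write $\asymp$ for two-sided bounds with positive constants. As $\beta\to0$, we prove the following.

1. Under (1.2) alone, $L_{\rm adm}(\beta)\asymp\beta^{4/3}$ (Theorem 4.5).
2. If $c$ is small, and $\delta$ is close enough to $a+\pi^2$ depending on $c$, then $L(\beta)\asymp\beta^{4/3}$ (Theorem 5.4).
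3. If $\delta<a+\pi^2$, and $c$ is small enough depending on the coefficients, then $L(\beta)\asymp\beta^4$ (Theorem 5.5).

The exponents have an informal explanation. An error that decays at rate $\delta-\epsilon$ and has a nonzero weighted mean creates a boundary layer in $w$, with amplification $\epsilon^{-3/4}$. A mean of relative size $\beta$ thus sustains itself when $\beta\epsilon^{-3/4}\approx1$. In the third case the errors alternate in sign, and their mean cancels at first order. However, the threshold is slightly higher at events of one sign. This leaves a mean of relative size $\beta^2\epsilon^{1/4}$, and the balance becomes $\beta^2\epsilon^{-1/2}\approx1$.

### 1.3. Outline of the paper

Section 2 recalls the backstepping transformation and proves the modal estimates. Section 3 treats well-posedness. Section 4 explains why the rule of [HMT24] must be modified, proves a dwell time, and determines the order of $L_{\rm adm}$. Section 5 treats $L$ for small gain.

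## 2. Backstepping and modal structure under the event-triggered strategy

The backstepping kernel is
$$
k(x,\xi)=-\frac{c\,\xi}{2}\sum_{j\ge0}\frac{\big(c(x^2-\xi^2)/4\big)^j}{j!\,(j+1)!}. \tag{2.1}
$$
We use the following standard facts; see [Liu03] and [HMT24, Section 2]. The map $\Pi f(x)=f(x)-\int_0^xk(x,\xi)f(\xi)\,d\xi$ is an isomorphism of $L^2(0,1)$. Its inverse is $f\mapsto f+\int_0^xl(x,\xi)f(\xi)\,d\xi$, where $l$ is $C^2$, $l(1,0)=0$ and $l(1,1)=-c/2$. The pair $(u,z)=(\Pi v,\Pi w)$ solves the target system
$$
\partial_tu=\partial_x^2u-\lambda u-\rho z,\quad \partial_tz=\gamma u-\delta z,\quad u(t,0)=0,\quad u(t,1)=d(t), \tag{2.2}
$$
and $y=\int_0^1l(1,\xi)u(\cdot,\xi)\,d\xi$.

For $\epsilon\in(0,\delta/2]$, put $\nu=\delta-\epsilon$ and introduce the weighted variables
$$
(V,W,U,Z,Q,Y,D)=e^{\nu t}(v,w,u,z,q,y,d),\qquad N(t)=e^{\nu t}\|X(t)\|.
$$
As in [KK16, HMT24], we expand in $\phi_n=\sqrt2\sin(n\pi x)$. A subscript $n$ denotes a Fourier coefficient, and $k_n,l_n$ are those of $k(1,\cdot),l(1,\cdot)$. Set
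$$
b_n=\sqrt2(-1)^{n+1}n\pi,\quad m_n=n^2\pi^2+a-\delta,\quad \Omega=\sqrt{\rho\gamma},\quad
B_m=\begin{pmatrix}-m&-\rho\\ \gamma&0\end{pmatrix}.
$$
Integration by parts gives $k_n=O(1/n)$ and $l_nb_n=-c+O(1/n)$. Since $k(1,\xi)\le-c\xi/2$, we have $k_1b_1\le-c$. For $c\le1$, we also have $|k_n|\le Cc/n$ with $C$ independent of $c$.

The modes of (1.1) satisfy
$$
V_n'=-(m_n+\epsilon)V_n-\rho W_n+b_nQ,\qquad W_n'=\gamma V_n-\epsilon W_n. \tag{2.3}
$$
Let $r_m''+mr_m'+\Omega^2r_m=0$, with $r_m(0)=0$ and $r_m'(0)=1$. Then $e^{tB_m}=\begin{pmatrix}r_m'&-\rho r_m\\ \gamma r_m&r_m'+mr_m\end{pmatrix}$, and
$$
\binom{V_n}{W_n}(t)=e^{-\epsilon t}e^{tB_{m_n}}\binom{V_n}{W_n}(0)
+b_n\int_0^te^{-\epsilon s}\binom{r'_{m_n}(s)}{\gamma r_{m_n}(s)}Q(t-s)\,ds. \tag{2.4}
$$
The same formulas hold for $(U_n,Z_n)$, with input $D$ and with $m_n+c>0$ in place of $m_n$.

**Lemma 2.1.** *For each $m_*>0$ there are $C,\omega>0$ such that, for $m\ge m_*$ and $t\ge0$,*
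$$
\|e^{tB_m}\|\le Ce^{-\omega t/m},\qquad |r_m(t)|\le \frac Cm e^{-\omega t/m},\qquad
|r_m'(t)|\le C\big(e^{-\omega mt}+m^{-2}e^{-\omega t/m}\big).
$$

*Proof.* For $m\ge4\Omega$, the characteristic roots $-\alpha,-\alpha'$ satisfy $\Omega^2/m\le\alpha\le2\Omega^2/m$ and $m/2\le\alpha'-\alpha\le m$. The bounds follow from
$$
r_m(t)=\frac{e^{-\alpha t}-e^{-\alpha' t}}{\alpha'-\alpha}. \tag{2.5}
$$
For $m_*\le m\le4\Omega$, the matrices $B_m$ form a compact family of Hurwitz matrices. ∎

In particular, when $m_n\ge m_*$ and $|Q|\le1$, the two components of the integral term in (2.4) are bounded by
$$
C/n\qquad\text{and}\qquad Cn/(1+\epsilon n^2). \tag{2.6}
$$
Comparison with integrals gives, for $p>1$,
$$
\sum_n\frac1{1+\epsilon n^2}\asymp\epsilon^{-1/2},\qquad
\sum_n\frac{n^2}{(1+\epsilon n^2)^2}\asymp\epsilon^{-3/2},\qquad
\sum_n\frac{e^{-\omega t/n^2}}{n^p}\le Ct^{-(p-1)/2}. \tag{2.7}
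$$
The last bound is two-sided for $t\ge1$.

The steady state of (1.1) for $q\equiv1$ is $X_\infty=(v_\infty,\gamma v_\infty/\delta)$, where $v_\infty(x)=\sinh(\kappa x)/\sinh\kappa$ and $\kappa^2=a+\Omega^2/\delta$. Put
$$
\chi=-Kv_\infty>0.
$$
For $c\le1$, we have $\chi\asymp c$. Finally, define the impulse responses
$$
g=\sum_nk_nb_nr'_{m_n},\qquad h=\sum_nl_nb_nr'_{m_n+c},\qquad g_\epsilon=e^{-\epsilon t}g,\qquad h_\epsilon=e^{-\epsilon t}h.
$$

**Lemma 2.2.**

1. *We have $|h(t)|\le C\min(t^{-1/2},t^{-3/2})$, and $h(t)\ge C^{-1}t^{-3/2}$ for large $t$.*
2. *For some $\omega_0\in(0,\delta/4]$, $|g(t)|\le Ct^{-1/2}e^{(\delta-\omega_0)t}$. Moreover, $\int_0^\infty g(t)e^{-\delta t}dt=-\chi$.*
3. *If $m_1>0$ and $c\le1$, then $|g(t)|\le Cc\min(t^{-1/2},t^{-3/2})$, with $C$ independent of $c$.*
4. *The Volterra operators $I+h_\epsilon*$ and $I-g_\epsilon*$ are inverse to each other.*

*Proof.* The upper bounds in (1) and (3) follow by summing Lemma 2.1. For large $n$, we have $-2c\le l_nb_n\le-c/2$. By (2.5), the terms of $h$ containing $e^{-\alpha t}$ are then positive, and at least $C^{-1}n^{-4}e^{-Ct/n^2}$. Their sum is at least $C^{-1}t^{-3/2}$ for large $t$. The sum of all the other terms decays exponentially. This proves (1).

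For (2), apply Lemma 2.1 to the modes with $m_n\ge1$. For each of the finitely many others, $B_{m_n}-\delta I$ has negative trace and positive determinant, so it is Hurwitz. Also,
$$
b_n\int_0^\infty r_{m_n}'(t)e^{-\delta t}dt=\frac{b_n}{n^2\pi^2+\kappa^2},
$$
which is the $n$th coefficient of $v_\infty$.

For zero initial data and smooth inputs, $Y=g_\epsilon*Q=h_\epsilon*(Q-Y)$. Hence $g_\epsilon=h_\epsilon-h_\epsilon*g_\epsilon$, which is (4). ∎

## 3. Well-posedness result

Let $S(t)$ be the semigroup of (1.1) with $q=0$. Its generator is a bounded perturbation of $\mathrm{diag}(\partial_x^2,0)$ with Dirichlet conditions. Differentiating $\gamma\|v\|^2+\rho\|w\|^2$ shows that $S$ is exponentially stable.

**Proposition 3.1.** *For every sampling sequence and every $X_0\in\mathcal H$, the system (1.1), (1.3) has a unique solution $X\in C([0,\infty);\mathcal H)$. For $t_j\le t\le t_{j+1}$,*
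$$
X(t)=y(t_j)X_\infty+S(t-t_j)\big(X(t_j)-y(t_j)X_\infty\big). \tag{3.1}
$$

*Proof.* On each interval, subtracting $y(t_j)X_\infty$ gives the uncontrolled system. Every bounded time interval contains only finitely many sampling times. ∎

## 4. Exponential stabilizability

### 4.1. Event-triggered rule

**Definition 4.1.** Given $t_j$, continue the solution by (3.1). If $X(t_j)=0$, there are no further events. Otherwise,
$$
t_{j+1}=\inf\{t>t_j:\ |d(t)|\ge\Theta(t)\},\qquad \inf\emptyset=\infty.
$$

The rule of [HMT24], adapted from [EKK21], instead waits until
$$
|d(t)|>\beta\|k(1,\cdot)\|\big(\|v(t)\|+\|w(t)\|+\|v(t_j)\|+\|w(t_j)\|\big). \tag{4.1}
$$
The essential difference is that the contribution of the last sample does not fade.

**Proposition 4.2.** *Under (1.2), for every $\beta>0$, rule (4.1) has a solution with no event after $t_0$ that converges to a nonzero steady state.*

*Proof.* Take $X_0=(\eta\phi_1,\phi_n)$ with $\eta>0$, and hold $q=\eta k_1\ne0$ forever. By (3.1), $X(t)=S(t)(0,\phi_n)+O(\eta)$ uniformly in time. The first term is bounded and stays in the $n$th mode. Therefore $\sup_t|d(t)|\le C(\eta+|k_n|)$.

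For small $\eta$ and large $n$, this is less than $\beta\|k(1,\cdot)\|\,\|w(0)\|$. Thus (4.1) never holds, and $X(t)\to\eta k_1X_\infty\neq0$. ∎

Consequently, Theorem 4.7 in the October 2024 version of [HMT24] does not hold as stated. Its proof drops a factor $e^{\nu(t-t_j)}$ when weighting the last sample. The fading term in (1.3) compensates for this factor.

### 4.2. Avoidance of Zeno behavior

**Theorem 4.3.** *For every $\beta>0$, there is $\tau>0$, independent of $X_0$, such that the rule of Definition 4.1 satisfies $t_{j+1}-t_j\ge\tau$.*

*Proof.* We use the finite rank of the feedback, in the spirit of [WS18, EKK21]. By (3.1),
$$
|d(t_j+s)|\le C\big\|(S(s)^*-I)(k(1,\cdot),0)\big\|\,\|X(t_j)\|.
$$
The middle factor tends to zero with $s$, whereas $\Theta(t_j+s)\ge\beta e^{-2\delta s}\|X(t_j)\|$. ∎

The rule therefore generates a unique global solution, and this solution is admissible.

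### 4.3. Stability analysis

**Proposition 4.4 (Input-to-state stability).** *There is $C_1$ such that every sampled solution satisfies, for all $\epsilon\in(0,\delta/2]$,*
$$
N(t)\le C_1\|X_0\|+C_1\epsilon^{-3/4}\sup_{0\le s\le t}|D(s)|.
$$

*Proof.* Apply (2.4) and (2.6) to the target system, sum the squares using (2.7), and return to $(v,w)$ through $\Pi^{-1}$. ∎

**Theorem 4.5.** *Under (1.2), $L_{\rm adm}(\beta)\asymp\beta^{4/3}$ as $\beta\to0$. The lower bound is realized by sampling sequences whose gaps are bounded below independently of $\beta$.*

*Proof.* **Step 1: the upper bound.** This is the small-gain argument of [EKK21, HMT24], with the gain of Proposition 4.4. Admissibility gives $|D(t)|\le\beta\sup_{s\le t}N(s)$. Taking $\epsilon=(2C_1\beta)^{4/3}$ yields $N\le2C_1\|X_0\|$.

For the lower bound, we alternate one long hold with a stretch of fast sampling. The positive tail of $h$ will make every long hold produce an error of the same sign.

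**Step 2: good blocks.** Let $P$ be large and $\epsilon P\le1$. Constants in Steps 2–4 are independent of $P$ and $\epsilon$. Call the block $[iP,(i+1)P)$ *good* if:

- $|D|\le2+\chi$ on the block;
- $|D|\le P^{-2}$ on its last three quarters;
- over its first quarter, $\ \frac1{2\delta}\le\int D_+\le\frac{3(1+\chi)}{\delta}$ and $\int D_-\le\frac1P$.

For $i<0$, prescribe $D=1$ on $[iP,iP+1/\delta]$ and $D=0$ on the rest of the block. These blocks are good. Define $X_0$ by imposing
$$
\binom{U_n}{Z_n}(t)=b_n\int_0^\infty e^{-\epsilon s}\binom{r'_{m_n+c}(s)}{\gamma r_{m_n+c}(s)}D(t-s)\,ds \tag{4.2}
$$
at $t=0$. By (2.6), $X_0\in\mathcal H$. By (2.4), formula (4.2) remains true for $t>0$, whatever the sampling sequence. Hence $Y(t)=\int_{-\infty}^th_\epsilon(t-s)D(s)\,ds$.

Suppose that all blocks before $iP$ are good, and shift $iP$ to the origin. Put
$$
Y_p(t)=\int_{-\infty}^0h_\epsilon(t-s)D(s)\,ds,\qquad y_0=Y_p(0)=Y(0).
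$$
We claim that
$$
y_0\ge C^{-1}P^{-3/2},\qquad |Y_p(t)|\le CP^{-3/2}\quad(0\le t\le P/4). \tag{4.3}
$$
The last three quarters of all past blocks contribute at most $\|h\|_{L^1}P^{-2}$. On the first quarter of the $j$th preceding block, $h(t-s)\asymp(jP)^{-3/2}$ by Lemma 2.2. On these quarters, $D_-$ therefore contributes $O(P^{-5/2})$ and $D_+$ contributes $O(P^{-3/2})$. The latter contributions are nonnegative, and the one with $j=1$ is at least $C^{-1}P^{-3/2}$. This proves (4.3).

**Step 3: the long hold.** Sample at $0$ and hold until $T=\nu^{-1}\log(1/y_0)$. We have $T\asymp\log P$, so $T<P/4$. During the hold,
$$
Q=y_0e^{\nu t},\qquad D+h_\epsilon*D=Q-Y_p .
$$
Lemma 2.2 and (4.3) give
$$
D(t)=(I-g_\epsilon*)(Q-Y_p)(t)=y_0e^{\nu t}\big(1+\chi+O(e^{-\omega_0t})\big).
$$
As $P\to\infty$, it follows that $|D|\le1+\chi+o(1)$ and $\int_0^TD=(1+\chi)/\nu+o(1)$. Moreover, $D$ is positive after a bounded time and is $O(y_0)$ before that time. Thus $\int_0^TD_-=O(P^{-3/2})$.

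**Step 4: fast sampling.** Sample on $[T,P]$ at equally spaced times, including both endpoints, with spacing in $[\tau_0/2,\tau_0]$. Extend $h$ by zero to negative times. On $[t_j,t_{j+1})$ we have $D(t)=e^{\nu s}Y(t_j)-Y(t)$, where $s=t-t_j$. As long as $|D|\le2+\chi$,
$$
|D(t)|\le(2+\chi)\Big((e^{\delta s}-1)\|h\|_{L^1}+\|h_\epsilon(\cdot+s)-h_\epsilon\|_{L^1(\mathbb R)}\Big).
$$
The right side tends to zero with $s$, uniformly in $\epsilon$. Choose $\tau_0=\tau_0(P)\le1$ so that it is at most $P^{-2}$. On each sampling interval $D$ is continuous and starts from zero, so $|D|\le P^{-2}$ throughout $[T,P)$.

For large $P$, the new block is therefore good. By induction, all blocks are good.

**Step 5: the size of the state.** Fix $P$ and $\tau_0$, and let $\epsilon$ be small. For $\epsilon^{-1/2}\le n\le2\epsilon^{-1/2}$, formulas (2.5) and (4.2) give
$$
Z_n(t)=\frac{\gamma b_n}{\alpha'-\alpha}\Big(\int_0^\infty e^{-(\alpha+\epsilon)s}D(t-s)\,ds+O(1)\Big),\qquad \alpha+\epsilon\asymp\epsilon.
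$$
On every complete block, $\int D\ge1/(4\delta)$ and $\int|D|\le C$, while the exponential varies by a factor $1+O(\epsilon P)$. The integral is therefore at least $C^{-1}\epsilon^{-1}$.

Hence $|Z_n(t)|\ge C^{-1}\epsilon^{-1/2}$ for all these $n$, and $N(t)\ge C_2^{-1}\epsilon^{-3/4}$ for all $t\ge0$. Choose
$$
\epsilon=\Big(\frac{\beta}{C_2(2+\chi)}\Big)^{4/3}.
$$
Then $|D|\le2+\chi\le\beta N$, so the solution is admissible. Since $N$ is bounded below, $L_{\rm adm}(\beta)\ge\epsilon$. ∎

## 5. The loss of the triggering rule for small gain

The slow solutions just constructed take early samples. We now study the rule of Definition 4.1 itself. In this section $c\le1$, and constants are independent of $c$ unless we say otherwise.

### 5.1. Alternating events

**Proposition 5.1.** *Let $\delta<a+\pi^2$. There are $c_0,A,\beta_0>0$ such that, for $c\le c_0$ and $\beta\le\beta_0$, every solution generated by the rule satisfies*
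$$
\|X(t)\|\le\beta^{-2}e^{-(\delta-A\beta^4)t}\|X_0\|.
$$

*Proof.* Put $\epsilon=A\beta^4$. We choose $c_0$ first, then $A\ge1$, and finally $\beta_0$. The constants $C$ do not depend on $A$ or $\beta$.

By Lemma 2.1, $M_0=\sup_te^{\delta t}\|S(t)\|$ is finite. Put $\theta_0=1/(2M_0)$. The rule is invariant under scaling, so it suffices to show that $\|X_0\|=\beta$ implies $N<1/\beta$.

Suppose otherwise. Let $t^*$ be the first time at which $N=1/\beta$, and let $t_*$ be the last earlier time at which $N=\theta_0/\beta$.

**Step 1: preliminary bounds.** On $[0,t^*]$ we have $|D|\le1$. Also, $Q=D+Y$ and $Y=g_\epsilon*Q+O(c\beta)$, with $\|g\|_{L^1}\le Cc$. For small $c$, this gives
$$
|Q|\le2,\qquad |Y|\le Cc\qquad\text{on }[0,t^*]. \tag{5.1}
$$
By (2.4), $N\le C$ for $t\le\min(1,t^*)$. Hence $t_*\ge1$ for small $\beta$. Lemma 2.1 and (2.6) then give
$$
|V_n|\le C/n\qquad\text{on }[t_*,t^*]. \tag{5.2}
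$$

**Step 2: the signs alternate.** Let $t_j\in(t_*,t^*)$ be an event, and let $\sigma_j$ be the sign of $D(t_j^-)$. Since $|D(t_j^-)|\ge\theta_0$, (5.1) gives $\sigma_jQ(t_j^-)\ge\theta_0/2$.

The preceding hold started from $|Q(t_{j-1})|=|Y(t_{j-1})|\le Cc$. Its length $T$ thus satisfies $e^{\delta T}\ge\theta_0/(2Cc)$, so $T$ is large when $c$ is small. Splitting $g_\epsilon*Q$ at $T$ and using Lemma 2.2, we obtain
$$
|Y(t_j)+\chi Q(t_j^-)|\le Cc\,(T^{-1/2}+\beta).
$$
Since $\chi\asymp c$, the new value $Q(t_j)=Y(t_j)$ has sign $-\sigma_j$. Hence consecutive events in $(t_*,t^*)$ have opposite signs and are at least one time unit apart.

At these events, the weighted fading term in the threshold is at most $e^{-\delta T}<\theta_0$. Therefore $D(t_j^-)=\sigma_j\beta N(t_j)$.

**Step 3: cancellation.** On $[t_*,t^*]$, define
$$
\theta=\beta\|W\|+\psi,\qquad \Lambda=\sum_n|W_n|/n.
$$
Here $\psi$ interpolates linearly the values $\beta(N-\|W\|)(t_j)$ at the events in $(t_*,t^*)$. It is constant before the first and after the last of them, and zero if there are none. Thus $\theta(t_j)=\beta N(t_j)$.

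By (5.2), $0\le N-\|W\|\le\|V\|^2/N\le C\beta$. Hence $|\psi|+|\psi'|\le C\beta^2$. Moreover,
$$
\|W\|'=\gamma\frac{\langle V,W\rangle}{\|W\|}-\epsilon\|W\|,\qquad |\langle V,W\rangle|\le C\Lambda .
$$
Provided $A\beta^2\le1$, we conclude that $|\theta'|\le C\beta^2(1+\Lambda)$.

Let $\sigma(t)\in\{-1,1\}$ be constant between events and jump from $-\sigma_j$ to $\sigma_j$ at $t_j$. This is consistent by Step 2. Now $Q'=\nu Q$ between events, and $Q$ jumps by $-\sigma_j\theta(t_j)$ at $t_j$. Therefore $J=(Q+\sigma\theta/2)/\nu$ is continuous, and
$$
Q=J'+R,\qquad |J|\le C,\qquad R=-\frac{\sigma\theta'}{2\nu},\qquad |R|\le C\beta^2(1+\Lambda). \tag{5.3}
$$

**Step 4: a second small-gain estimate.** Shift $t_*$ to the origin and restart (2.4) there. We have $r_{m_n}(0)=0$, and the total variation of $e^{-\epsilon s}r_{m_n}(s)$ is at most $C/n^2$. After integration by parts, $J'$ thus contributes $O(1/n)$ to $W_n$. Lemma 2.1 and (2.7) yield
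$$
\|W(t)\|\le\frac1{2\beta}+C+C\int_0^t(t-s)^{-1/4}e^{-\epsilon(t-s)}|R(s)|\,ds, \tag{5.4}
$$
$$
\Lambda(t)\le C+\frac C\beta t^{-1/4}e^{-\epsilon t}+C\int_0^t(t-s)^{-1/2}e^{-\epsilon(t-s)}|R(s)|\,ds. \tag{5.5}
$$
In (5.5), the contribution of the state at $t_*$ is estimated by the Cauchy–Schwarz inequality.

Put $\|f\|_*^2=\int_0^{t^*}e^{-\epsilon(t^*-s)}f(s)^2ds$. Young's convolution inequality, (5.3) and (5.5) give
$$
\|R\|_*\le C\beta^2\big(\epsilon^{-1/2}+\beta^{-1}\epsilon^{-1/4}+\epsilon^{-1/2}\|R\|_*\big)
\le CA^{-1/4}+CA^{-1/2}\|R\|_*.
$$
For large $A$, this implies $\|R\|_*\le CA^{-1/4}$. At $t^*$, the integral in (5.4) is at most $C\epsilon^{-1/4}\|R\|_*$. Consequently,
$$
\frac1\beta=N(t^*)\le\frac1{2\beta}+C+\frac{CA^{-1/2}}{\beta}.
$$
This is impossible for large $A$ and small $\beta$. ∎

### 5.2. Periodic responses

For the lower bounds, we construct solutions satisfying
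$$
X(t+P)=e^{-(\delta-\epsilon)P}X(t). \tag{5.6}
$$
Such solutions are used in finite dimensions to study periodic event patterns [GM22]. A nonzero solution of the rule satisfying (5.6) shows that $L(\beta)\ge\epsilon$.

For $P\ge2$, let $Q_P$ be the $P$-periodic function equal to $e^{\nu t}/(e^{\nu P}-1)$ on $[0,P)$. It is the weighted form of a piecewise constant control. It is uniformly bounded, has mean $1/(\nu P)$, and jumps by $-1$ on $P\mathbb Z$.

Let $H=(V^H,W^H)$ be the $P$-periodic solution of (2.3) with input $Q_P$, and put
$$
E=Q_P-KV^H,\qquad I_P(t)=\int_0^t\Big(Q_P-\frac1{\nu P}\Big),\qquad p_n=\frac{\gamma b_n}{\Omega^2+\epsilon m_n+\epsilon^2}.
$$
For $m_n>0$, the mode $H_n$ is the integral term of (2.4) taken over $(0,\infty)$. The one other mode we need is constructed in Theorem 5.4.

**Lemma 5.2.** *For the modes with $m_n\ge m_*>0$, the following hold uniformly in $P\ge2$ and $\epsilon$.*

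1. *$|V^H_n|+|(W^H_n)'|\le C/n$ everywhere, and $|(V^H_n)'|\le C/n$ on $[1,P)$.*
2. *$W^H_n(t)=p_n/(\nu P)+O(P/n)$.*
3. *$W^H_n(t)-W^H_n(0)=\dfrac{\gamma b_n}{m_n}I_P(t)+O\big(P^2(n^{-3}+\epsilon/n)\big)$ on $[0,P]$.*

*Proof.* We omit the superscript $H$. The first bound in (1) follows from (2.6) and (2.3). On $(0,P)$, differentiation gives
$$
V_n'(t)=\nu V_n(t)-b_n\sum_{j\ge0}e^{-\epsilon(t+jP)}r_{m_n}'(t+jP). \tag{5.7}
$$
For $t\ge1$, the sum is $O(n^{-2})$ by Lemma 2.1. This proves (1).

Let bars denote means over a period. Averaging (2.3) gives $\overline W_n=p_n/(\nu P)$, so (1) implies (2). Subtracting the averaged equations from (2.3) and integrating, we find
$$
(m_n+\epsilon)\int_0^t(V_n-\overline V_n)=b_nI_P(t)+O(P^2/n),
$$
$$
W_n(t)-W_n(0)=\gamma\int_0^t(V_n-\overline V_n)+O(\epsilon P^2/n).
$$
These imply (3). ∎

By (2.6) and dominated convergence, the sum of these modes depends continuously on $(t,P,\epsilon)$ in $\mathcal H$ for $\epsilon>0$. The next lemma excludes unwanted early events.

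**Lemma 5.3.** *Consider a solution of (1.1) whose control is constant on intervals $[t_j,t_{j+1})$ of finite length at least $2$, with $t_0=0$. Suppose that:*

- *$D(t_j)=0$ and $|D(t_{j+1}^-)|=\beta N(t_{j+1})\in[1/2,2]$;*
- *$|Y|\le C_0c$ and $\sup N-\inf N\le C'$;*
- *$|Y'|\le C_0c$ and $|N'|\le C'$ on each interval $(t_{j+1}-1,t_{j+1})$.*

*If $c$ is small in terms of $C_0$, and $\beta$ is small in terms of $C'$, then the rule generates exactly the times $t_j$. The smallness conditions are locally uniform in $\delta$.*

*Proof.* Fix $j$. By symmetry, assume $\theta=D(t_{j+1}^-)>0$. On $[t_j,t_{j+1})$,
$$
Q(t)=(\theta+O(c))e^{-\nu(t_{j+1}-t)}>0,\qquad \beta N(t)\ge\theta-C'\beta.
$$
In particular, $D\ge-C_0c>-\beta N$. For $t\le t_{j+1}-1$, we also have $D\le e^{-\delta/2}\theta+O(c)<\beta N$.

On the last unit interval, $D'=\nu Q-Y'\ge\delta e^{-\delta}/8>\beta N'$. Thus $D-\beta N$ increases strictly to zero there, and $|D|<\beta N$ throughout $[t_j,t_{j+1})$.

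Finally, the weighted fading term at $t_{j+1}$ is at most $\beta e^{-2\delta}N(t_j)<\beta N(t_{j+1})$. So the threshold is reached at $t_{j+1}$. ∎

### 5.3. The two exponents

We use the Poincaré–Miranda theorem [Kul97]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces orthogonal to the $i$th axis.

**Theorem 5.4.** *Fix $a,\rho,\gamma>0$. There is $c_0>0$ such that, for each $c\in(0,c_0)$, there is $\eta\in(0,c)$ with the following property. If $|\delta-a-\pi^2|<\eta$, then $L(\beta)\asymp\beta^{4/3}$ as $\beta\to0$. The lower bound is realized by a solution with equally spaced events.*

*Proof.* The condition $\eta<c$ ensures (1.2), so Theorem 4.5 gives the upper bound. For the lower bound, we seek $P$ and $\epsilon$ such that
$$
E(0)=0,\qquad \beta\|H(0)\|=1. \tag{5.8}
$$
Lemma 5.2 applies to all modes $n\ge2$. These contribute $O(c)$ to $KV^H$, and $O(c)$ to its derivative on $[1,P)$.

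For the first mode, begin with $\delta=a+\pi^2$ and $\epsilon=0$, so that $m_1=0$. The function $\zeta=V_1^H+i\rho W_1^H/\Omega$ solves $\zeta'=i\Omega\zeta+b_1Q_P$. If $\Omega P\notin2\pi\mathbb Z$, the unique periodic solution is
$$
\zeta(t)=\frac{b_1}{\delta-i\Omega}\Big(Q_P(t)+\frac{e^{i\Omega t}}{1-e^{i\Omega P}}\Big),\qquad 0\le t<P.
$$
Hence
$$
-k_1V_1^H(0)=\frac{k_1b_1\Omega}{2(\delta^2+\Omega^2)}\cot\frac{\Omega P}{2}+O(c).
$$
Take $\Omega P_-=2\pi j+\varphi_0$ and $\Omega P_+=2\pi(j+1)-\varphi_0$, with $j$ so large that $P\ge2$ and $Q_P(0)\le c$ on $[P_-,P_+]$.

Since $k_1b_1\le-c$, we can fix a small $\varphi_0>0$, independent of $c$ and $j$, for which the cotangent term dominates all the $O(c)$ terms at $P_\pm$. On $[P_-,P_+]$, both $|\zeta|$ and $|\zeta'|$ are then bounded independently of $c$ and $j$.

For fixed $c$ and $j$, the periodic first mode persists and depends continuously on $(\delta,\epsilon)$ near $(a+\pi^2,0)$, uniformly for $P\in[P_-,P_+]$. For small $\eta$ and small $\epsilon>0$, we therefore have
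$$
E(0)<0\ \text{ at }P_-,\qquad E(0)>0\ \text{ at }P_+ .
$$
The bounds on $Y=KV^H$ in Lemma 5.3 hold with $C_0$ independent of $c$. This determines $c_0$.

From now on, constants may depend on $c$. Lemma 5.2 and (2.7) give $\|H(0)\|\asymp\epsilon^{-3/4}$ as $\epsilon\to0$. Thus $\beta\|H(0)\|-1$ has opposite signs at $\epsilon=A_1\beta^{4/3}$ and $\epsilon=A_2\beta^{4/3}$, for suitable $0<A_1<A_2$. The Poincaré–Miranda theorem solves (5.8) with $\epsilon$ between these values.

For this solution, $D(jP)=0$ and $D(jP^-)=1=\beta N(jP)$. Lemma 5.2(1) and the bounds on the first mode give a constant $C'$ independent of $\beta$. By Lemma 5.3, $X=e^{-\nu t}H$ is generated by the rule. It satisfies (5.6), so $L(\beta)\ge A_1\beta^{4/3}$. ∎

**Theorem 5.5.** *Fix $a,\delta,\rho,\gamma>0$ with $\delta<a+\pi^2$. For every sufficiently small $c>0$, we have $L(\beta)\asymp\beta^4$ as $\beta\to0$. The lower bound is realized by a solution of the form (5.6) with two events per period.*

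*Proof.* Proposition 5.1 gives the upper bound. For the lower bound, we use alternating pulses of slightly different sizes. For $\mu>0$ and $s\ge0$, set
$$
T_1=P/2+\mu s,\qquad T_2=P/2-\mu s,
$$
$$
Q(t)=(1+\mu)Q_P(t-T_1)-(1-\mu)Q_P(t).
$$
The corresponding periodic weighted state is
$$
G(t)=(1+\mu)H(t-T_1)-(1-\mu)H(t).
$$
We will choose $(P,s,\epsilon,\mu)$ so that the events occur at $0$ and $T_1$ modulo $P$.

**Step 1: the sampling equations.** The conditions $D(T_1)=D(0)=0$ read
$$
(1-\mu)E(T_1)=(1+\mu)E(0),\qquad (1+\mu)E(T_2)=(1-\mu)E(0).
$$
They are equivalent to $F_1=F_2=0$, where
$$
F_1=E(T_1)-\frac{1+\mu}{1-\mu}E(0),\qquad
F_2=\frac{E(T_1)-E(T_2)}{\mu}-\frac{4E(0)}{1-\mu^2}.
$$
Define $P_-<P_+$ by $e^{-\delta P_-/2}=2\chi$ and $e^{-\delta P_+/2}=\chi/2$. Take $P\in[P_-,P_+]$ and $\epsilon P_+\le c$. As $c\to0$, we have $P\to\infty$ and $e^{-\nu P}=O(c^2)$.

Recall that $KV^H(t)=\int_0^\infty g_\epsilon(\tau)Q_P(t-\tau)\,d\tau$. Split this integral at the last jump of $Q_P$ strictly before $t$. Lemma 2.2(2)–(3) gives, uniformly,
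$$
E(0)=\chi+o(c),\qquad E(t)=e^{-\delta(P-t)}+o(c)\quad\text{for }|t-P/2|\le1.
$$
On the latter interval, (5.7) gives
$$
E'=\nu E+\sum_{j\ge0}g_\epsilon(\cdot+jP)=\nu E+o(c)\asymp c.
$$
Fix $c$ small. From now on, constants may depend on $c$. Choose $s_0$ large, and then take $\mu$ small and $s\in[0,s_0]$. The preceding estimates show that
$$
F_1>0\text{ at }P_-,\qquad F_1<0\text{ at }P_+,\qquad F_2<0\text{ at }s=0,\qquad F_2>0\text{ at }s=s_0. \tag{5.9}
$$

**Step 2: the threshold equations.** If $F_1=F_2=0$, the jumps of $Q$ give $D(T_1^-)=1+\mu$ and $D(P^-)=-(1-\mu)$. Write
$$
G(T_1)=\Gamma+\Delta,\qquad G(0)=\Gamma-\Delta.
$$
The required equalities $\beta\|\Gamma\pm\Delta\|=1\pm\mu$ are equivalent to $F_3=F_4=0$, where
$$
F_3=\beta^2\frac{\langle\Gamma,\Delta\rangle}{\mu}-1,\qquad
F_4=\beta^2\big(\|\Gamma\|^2+\|\Delta\|^2\big)-1-\mu^2.
$$
Explicitly,
$$
\Gamma=\mu H(0)+\tfrac\mu2\big(H(T_1)+H(T_2)\big)+\tfrac12\big(H(T_2)-H(T_1)\big),
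$$
$$
\Delta=H(0)-\tfrac12\big(H(T_1)+H(T_2)\big)+\tfrac\mu2\big(H(T_1)-H(T_2)\big).
$$
Since $T_1-T_2=O(\mu)$, Lemma 5.2 gives
$$
\Gamma_n=\Big(0,\frac{2\mu p_n}{\nu P}\Big)+O(\mu/n),\qquad \Delta_n=O(1/n).
$$
By Lemma 5.2(3), the second component of $\Delta_n$ is
$$
\frac{\gamma b_n}{m_n}\Big(\iota+O(n^{-2}+\epsilon+\mu^2)\Big),\qquad \iota=-\tfrac12\big(I_P(T_1)+I_P(T_2)\big).
$$
The function $I_P$ is strictly convex on $[0,P]$ and vanishes at both ends. This remains true at $\epsilon=0$. By compactness, $\iota$ lies between two positive constants.

Since $p_nb_n/m_n\asymp(1+\epsilon n^2)^{-1}$, (2.7) now gives, for small $\epsilon$ and $\mu$,
$$
\frac{\langle\Gamma,\Delta\rangle}{\mu}\asymp\epsilon^{-1/2},\qquad
\|\Gamma\|\asymp\mu\epsilon^{-3/4},\qquad \|\Delta\|\le C. \tag{5.10}
$$

**Step 3: solving the four equations.** By (5.10), we can choose $0<A_1<A_2$ such that $F_3>0$ at $\epsilon=A_1\beta^4$ and $F_3<0$ at $\epsilon=A_2\beta^4$.

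Between these values, $\beta\|\Gamma\|\asymp\mu/\beta^2$. We can thus choose $0<A_3<A_4$ such that $F_4<0$ at $\mu=A_3\beta^2$ and $F_4>0$ at $\mu=A_4\beta^2$.

For small $\beta$, these signs and (5.9) hold on the entire corresponding faces of
$$
[P_-,P_+]\times[0,s_0]\times[A_1\beta^4,A_2\beta^4]\times[A_3\beta^2,A_4\beta^2].
$$
The Poincaré–Miranda theorem provides a common zero of $F_1,\dots,F_4$.

On the unit interval before either event, both arguments of $H$ in the definition of $G$ lie in $[1,P)$ modulo $P$. Lemma 5.2(1) and $|k_n|\le Cc/n$ therefore give the bounds required in Lemma 5.3, with $C_0$ independent of $c$ and $C'$ independent of $\beta$. Hence $X=e^{-\nu t}G$ is generated by the rule, and $L(\beta)\ge A_1\beta^4$. ∎

**Remark 5.6.** Theorem 5.4 includes values $\delta>a+\pi^2$, for which feedback is needed to reach the rate $\delta$. In Theorem 5.5, both the uncontrolled system and the continuous closed loop decay at rate $\delta$, so the event-triggered loop has a worse uniform rate than either. The fading term never determines an event in these two constructions. They are therefore also slow solutions of the plain rule that samples when $|d|$ reaches $\beta\|X\|$.

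**Remark 5.7.** For large gain, Theorem 4.5 determines the order of $L_{\rm adm}$, but gives only the upper bound $L(\beta)\le C\beta^{4/3}$ for the rule itself. The order of $L$ in that case remains open. Our lower bounds concern the threshold (1.3), not other triggering mechanisms.
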